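\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\tr}{\operatorname{tr}}

\title{Structural-Change Scans in High-Dimensional Multivariate Regression: A Short Proof of the Null Limit}
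\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Wald scan statistics for changes in a multivariate linear regression whose response dimension is comparable to the sample size. H.~Li (2026) proved that the normalized scan process has a Gaussian weak limit under the null hypothesis, using a long resolvent analysis and error moments of all orders. We give a short proof that uses no spectral theory of random matrices. The statistic is a quadratic form in a random projection. When the response coordinates are revealed one at a time, this projection divided by its rank is a matrix martingale up to a negligible drift. One estimate in the entrywise $\ell^4$ norm then gives both the limiting covariance and tightness. The only results quoted are the martingale central limit theorem and the equicontinuity criterion for weak convergence. The argument also strengthens the theorem, since it requires only a finite fourth moment.
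\end{abstract}

\section{Introduction}\label{sec:intro}

A standard way to test whether a regression relationship is stable is to compare least-squares fits on neighboring stretches of data and to maximize the resulting Wald statistic. Critical values then come from a functional limit theorem. When there are many responses, the error in the estimated covariance matrix contributes to the limit, and the fixed-dimensional theory does not apply.

The model studied here is
\[
\bY_j=\beta_j^T\bX_j+\Sigma_p^{1/2}\bz_j,\qquad j=1,\ldots,n,
\]
with responses $\bY_j\in\mR^p$, deterministic predictors $\bX_j\in\mR^M$, coefficients $\beta_j\in\mR^{M\times p}$, a positive definite matrix $\Sigma_p$, and standardized errors $\bz_j$. The null hypothesis is
\[
H_0:\quad \beta_1=\cdots=\beta_n=\beta_{(0)}.
\]
For fixed $M$ and $p/n\to\gamma\in(0,1)$, \citet{li2026} introduced scans aimed at changes in $\beta_j^T\theta$, where $\theta\in\mR^M$ is a given nonzero vector. The main result of that paper, Theorem~3.1, is the weak convergence of the scan process under $H_0$.

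Two lines of earlier work bear on this result. The first reveals the $n$ observations one at a time and expands the resolvent of the sample covariance matrix. It includes the central limit theorem of \citet{pan2011} for Hotelling's $T^2$, the ridge-regularized scans of \citet{lixu2026}, and the proof in \citet{li2026}, which is the only earlier proof of the theorem that we know. That proof truncates the data, regularizes the inverse, and separates the design by a Woodbury correction. It draws on smallest-eigenvalue bounds, the Mar\v{c}enko--Pastur equation, and a conditional resolvent approximation of \citet{bai2004}. The mean, four types of conditional covariance, and the eighth moments of the increments each need their own calculation.

The second line reveals the $p$ variables one at a time by Gram--Schmidt orthogonalization. This is Girko's method of perpendiculars; see \citet{nguyen2014} for determinants and \citet{dornemann2022} for precision matrices. The work closest to ours is \citet[Section~2.4]{lipanzhou2026}. They express Hotelling's $T^2$ through a null-space projection, apply the rank-one update for a new row, and control its random denominator with the help of uniform integrability. All three devices appear below, and we do not claim them as new. Their theorem concerns the single direction $(1,\ldots,1)^T$ and allows much heavier tails. It is proved by Lindeberg comparison with a symmetrized law, together with a leave-one-column estimate for the coordinates of the projected direction. It is not a limit theorem for a process.

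This paper makes three points. First, we solve the rank-one recursion at the level of matrices, with the design placed in the initial condition, so that one martingale represents the whole scan. Second, a single $\ell^4$ estimate for that martingale identifies the conditional covariance, removes the fourth cumulant of the errors, and bounds the modulus of continuity of the scan. Third, these steps use only four moments, so the theorem of \citet{li2026} holds under weaker assumptions.

Section~\ref{sec:method} recalls the statistics and explains the idea of the proof. Section~\ref{sec:theory} states the theorem, and Section~\ref{sec:discussion} discusses its scope. The Appendix gives the complete proof.

\section{Methodology}\label{sec:method}

The statistics in this section are those of \citet{li2026}. Let $\bY$, $\bX$, and $\bZ$ be the matrices with columns $\bY_j$, $\bX_j$, and $\bz_j$. For $J\subset\{1,\ldots,n\}$, let $\bX_J\in\mR^{M\times n}$ agree with $\bX$ on the columns in $J$ and vanish on the others. Fix $\varepsilon\in(0,1/2)$. The three scanning sets are
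\begin{gather*}
\calT_{\rm mc}(\varepsilon)=\{t\in[0,1]^3:\ t_2-t_1\ge\varepsilon,\ t_3-t_2\ge\varepsilon\},\\
\calT_{\rm sc}(\varepsilon)=\{t\in\calT_{\rm mc}(\varepsilon):\ t_1=0,\ t_3=1\},\qquad
\calT_{\rm disc}(\varepsilon)=\calT_{\rm mc}(\varepsilon)\cap(\varepsilon\mathbb Z)^3 .
\end{gather*}
A triple $t$ determines the segments $J_r(t)=\{j:\lfloor nt_r\rfloor<j\le\lfloor nt_{r+1}\rfloor\}$, $r=1,2$. Writing $J_r=J_r(t)$, the difference between the two least-squares estimates of $\beta_j^T\theta$ is $\bY\bh_t$, where
\begin{equation}\label{eq:h}
\bh_t=\bX_{J_1}^T(\bX_{J_1}\bX_{J_1}^T)^{-1}\theta-\bX_{J_2}^T(\bX_{J_2}\bX_{J_2}^T)^{-1}\theta .
\end{equation}
Put $u_t=\bh_t/\|\bh_t\|_2$, $P_0=I_n-\bX^T(\bX\bX^T)^{-1}\bX$, and $\bS=n^{-1}\bY P_0\bY^T$. The Wald statistic and its normalized form are
\[
V(t)=u_t^T\bY^T\bS^{-1}\bY u_t,\qquad
D(t)=\frac{\sqrt{V(t)}-\sqrt p}{\sqrt{(1-p/n)/2}} .
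\]
We set $D\equiv0$ when $\bS$ is singular, an event whose probability is shown to vanish asymptotically. The scan statistics $\calV_{\rm mc}(\varepsilon)$, $\calV_{\rm sc}(\varepsilon)$, and $\calV_{\rm disc}(\varepsilon)$ are the suprema of $D$ over the corresponding scanning sets.

\paragraph*{Motivation.}
Under $H_0$, the quantity $1-V(t)/n$ is the squared distance from $u_t$ to the span of the rows of $\bX$ and $\bZ$. Suppose that, after some rows have been revealed, the orthogonal complement of their span has dimension $d$ and projection $P$. The next row $\zeta$ replaces $P$ by $P-yy^T/\|y\|_2^2$, where $y=P\zeta$. Since $\mE yy^T=P$ and $\|y\|_2^2$ is close to $d$, the new projection has mean close to $(1-1/d)P$. The ratio of projection to rank is therefore almost a martingale. Its conditional covariances depend only on the vectors $Pu_t$, which the same martingale controls.

\section{Asymptotic Theory}\label{sec:theory}

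Write $\tilde\theta=(\theta^T,-\theta^T)^T$ and $\Gamma_t=n^{-1}\operatorname{BlockDiag}(\bX_{J_1}\bX_{J_1}^T,\bX_{J_2}\bX_{J_2}^T)$. The latter is the matrix $n^{-1}\mathcal X_t\mathcal X_t^T$ of \citet{li2026}. Our assumptions are as follows.

\begin{enumerate}[label={\bf C\arabic*}]
\item\label{C1} \emph{Moments.} The entries of $\bZ$ are independent copies of a variable $z$ with $\mE z=0$, $\mE z^2=1$, and $\mE z^4<\infty$.
\item\label{C2} \emph{Dimensions.} $M$ is fixed and $p/n\to\gamma\in(0,1)$.
\item\label{C3} \emph{Design.} There are constants $C_X,c_\varepsilon>0$ such that, for all large $n$ and all $t\in\calT_{\rm mc}(\varepsilon)$,
\[
\max_{i,j}|X_{ij}|\le C_X,\qquad \lambda_{\min}(\Gamma_t)\ge c_\varepsilon,\qquad \tilde\theta^T\Gamma_t^{-1}\tilde\theta\ge c_\varepsilon .
\]
\item\label{C4} \emph{Kernel.} The limit $\calK(t,t')=\lim_{n}(u_t^Tu_{t'})^2$ exists for all $t,t'\in\calT_{\rm mc}(\varepsilon)$.
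\end{enumerate}

\subsection{Asymptotic Null Distribution}

\begin{theorem}\label{thm:main}
Fix $\varepsilon\in(0,1/2)$, and assume $H_0$ and Conditions~\ref{C1}--\ref{C4}. There is a centered Gaussian process $G$ on $\calT_{\rm mc}(\varepsilon)$, with continuous paths and covariance $\calK$, such that
\[
D\rightsquigarrow G\qquad\text{in }\ell^\infty(\calT_{\rm mc}(\varepsilon)).
\]
In particular,
\[
\calV_{\rm mc}(\varepsilon)\stackrel{D}{\longrightarrow}\sup_{\calT_{\rm mc}(\varepsilon)}G,\qquad
\calV_{\rm sc}(\varepsilon)\stackrel{D}{\longrightarrow}\sup_{\calT_{\rm sc}(\varepsilon)}G,\qquad
\calV_{\rm disc}(\varepsilon)\stackrel{D}{\longrightarrow}\sup_{\calT_{\rm disc}(\varepsilon)}G .
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains Theorem~3.1 of \citet{li2026}. Under $H_0$, Conditions~\ref{C2} and \ref{C3} coincide with the conditions there. Condition~\ref{C1} asks for four moments in place of all moments, and Condition~\ref{C4} omits both uniform convergence and the H\"older bound on $\calK$. The theorem also covers Remark~3.1 of that paper, which asserts the limit for $\calT_{\rm sc}(\varepsilon)$ under eight moments and for $\calT_{\rm disc}(\varepsilon)$ under four. The $t(6)$ errors in the simulations of that paper satisfy Condition~\ref{C1}.
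\end{remark}

\section{Discussion}\label{sec:discussion}

The proof is short because the inverse covariance matrix enters $V(t)$ only through an orthogonal projection, whose norm is at most one however small the eigenvalues of $\bS$ may be. The factor $1-\gamma$ in the variance arises from the elementary sum $\sum_{i\le p}(n-M-i)^{-2}$.

The same feature limits the method. The ridge-regularized statistics of \citet{lixu2026} are not quadratic forms in a projection of this kind, and our argument does not replace the resolvent analysis there. We have not treated the local-power results of \citet{li2026}. Nor do we claim that four moments are necessary, since \citet{lipanzhou2026} show that fewer suffice for Hotelling's statistic.

\appendix

\section{Mathematical Notation}

\begin{enumerate}
\item We write $\calT=\calT_{\rm mc}(\varepsilon)$ and take $n$ sufficiently large. Constants $C$ may depend on the law of $z$ and on $M,\theta,\gamma,C_X,c_\varepsilon$, but on nothing else.
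\item $\|\cdot\|_2$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The norms $\|\cdot\|_1$, $\|\cdot\|_4$, and $\|\cdot\|_\infty$ are taken entrywise, for matrices as well as vectors. For a random variable, $\|\xi\|_{L_r}=(\mE|\xi|^r)^{1/r}$.
\item For a matrix $A$ with columns $a_\alpha$, put $[A]=(\sum_\alpha\|a_\alpha\|_2^4)^{1/4}$. Bounding each entry separately gives
\begin{equation}\label{eq:entrywise}
\|A^TRB\|_4\le\|R\|_2\,[A][B].
\end{equation}
\item $\zeta=(z_1,\ldots,z_n)^T$ is a vector of independent copies of $z$, and $\kappa=\mE z^4-3$. For symmetric $A$, put $q(A)=\zeta^TA\zeta-\tr A$.
\end{enumerate}

\section{Technical Lemmas}

We quote two textbook results.

\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} \citep[Theorem~35.12]{billingsley1995}. Let $(\xi_{ni})$ be an array of square-integrable martingale differences. Suppose that the sum of their conditional variances tends in probability to a constant $\sigma^2>0$, and that $\sum_i\mE\xi_{ni}^2\ind(|\xi_{ni}|>\delta)\to0$ for each $\delta>0$. Then $\sum_i\xi_{ni}\stackrel{D}{\longrightarrow}N(0,\sigma^2)$.
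\item\label{F2} \citep[Theorems~1.5.4 and 1.5.7, Addendum~1.5.8]{vdvw1996}. Let $H_n$ be processes with bounded paths on a compact set $T\subset\mR^3$, whose finite-dimensional distributions converge. Suppose that, for each $x>0$,
\[
\lim_{\delta\downarrow0}\limsup_n\mP\Big(\sup_{\|t-t'\|_2\le\delta}|H_n(t)-H_n(t')|>x\Big)=0 .
\]
Then $H_n$ converges weakly in $\ell^\infty(T)$ to a process with continuous paths.
\end{enumerate}

The first lemma is the well-known $2$-smoothness of $L_4$; see \citet{pinelis1994}, \citet{rio2009}, and the account of Nemirovski's inequality in \citet{dumbgen2010}. We include the usual proof.

\begin{lemma}\label{lem:smooth}
Let $\Delta_1,\ldots,\Delta_m$ be martingale differences.
\begin{enumerate}[label=(\roman*)]
\item If they are real and belong to $L_4$, then $\|\sum_i\Delta_i\|_{L_4}^2\le3\sum_i\|\Delta_i\|_{L_4}^2$. In particular, $\|a^T\zeta\|_{L_4}\le C\|a\|_2$ for $a\in\mR^n$.
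\item If they are square-integrable random matrices, then $\mE\|\sum_i\Delta_i\|_4^2\le3\sum_i\mE\|\Delta_i\|_4^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
In any space $L_4(\mu)$,
\[
\|a+b\|^2\le\|a\|^2+2\|a\|^{-2}\int a^3b\,d\mu+3\|b\|^2,
\]
where the middle term is zero if $a=0$. This is immediate if $a$ is a multiple of $b$. Otherwise $g(s)=\int(a+sb)^4d\mu$ is positive, and the inequality follows from Taylor's formula for $\sqrt g$, because Cauchy--Schwarz gives
\[
(\sqrt g)''\le\frac{g''}{2\sqrt g}=\frac{6}{\sqrt g}\int(a+sb)^2b^2\,d\mu\le6\|b\|^2 .
\]
Take $a=\sum_{i<m}\Delta_i$ and $b=\Delta_m$, and use induction on $m$. In (i), $\mu=\mP$ and the middle term vanishes. In (ii), $\mu$ is counting measure on the entries, and the middle term, which is at most $2\|a\|\|b\|$ in absolute value, has mean zero.
\end{proof}

The second lemma collects two standard properties of quadratic forms.

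\begin{lemma}\label{lem:quad}
Assume Condition~\ref{C1}. For deterministic symmetric matrices $A$ and $B$,
\begin{equation}\label{eq:cov}
\mE\,q(A)q(B)=2\tr(AB)+\kappa\sum_jA_{jj}B_{jj}.
\end{equation}
Moreover, the family $\{q(A)^2:\ n\ge1,\ \|A\|_F\le1\}$ is uniformly integrable.
\end{lemma}

\begin{proof}
The terms of $q(A)=\sum_jA_{jj}(z_j^2-1)+2\sum_{l<j}A_{jl}z_jz_l$ are uncorrelated, which gives \eqref{eq:cov}. Given $\delta>0$, write $z^2-1=f(z)+g(z)$, where both parts have mean zero, $f$ is bounded, and $\mE g(z)^2\le\delta$. Then $q(A)=q'+q''$ with
\[
q'=\sum_j\Big\{A_{jj}f(z_j)+2z_j\sum_{l<j}A_{jl}z_l\Big\},\qquad q''=\sum_jA_{jj}g(z_j).
\]
The summands of $q'$ are martingale differences. By Lemma~\ref{lem:smooth}(i), the $j$th has squared $L_4$ norm at most $C_\delta\sum_lA_{jl}^2$, where $C_\delta$ depends only on $\delta$ and the law of $z$. For $\|A\|_F\le1$, a second application gives $\|q'\|_{L_4}^2\le3C_\delta$, while $\mE(q'')^2\le\delta$. Distinguishing which of $|q'|$ and $|q''|$ is larger, we obtain
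\[
\mE\,q(A)^2\ind(|q(A)|>L)\le4\mE(q')^2\ind(|q'|>L/2)+4\mE(q'')^2\le144C_\delta^2L^{-2}+4\delta .
\]
Let $L\to\infty$ and then $\delta\to0$.
\end{proof}

The third lemma describes one Gram--Schmidt step.

\begin{lemma}\label{lem:step}
Assume Condition~\ref{C1}. For a deterministic orthogonal projection $P$ on $\mR^n$ of rank $d$, define
\[
y=P\zeta,\qquad \eta=\frac{\|y\|_2^2}{d}-1,\qquad \Xi=\frac{yy^T}{\max(1+\eta,\,1/2)}-P .
\]
As $d\to\infty$, uniformly in $n$, $P$, and unit vectors $u$,
\[
\text{\rm(i) }\ \mP(\eta<-1/2)=o(d^{-1}),\qquad
\text{\rm(ii) }\ \mE\{u^T\Xi u-q(Puu^TP)\}^2=o(1),\qquad
\text{\rm(iii) }\ \|\mE\Xi\|_2=o(d^{-1/2}).
\]
\end{lemma}

\begin{proof}
Put $a=(u^Ty)^2=q(Puu^TP)+u^TPu$, and note that $\sqrt d\,\eta=q(P/\sqrt d)$. By Lemma~\ref{lem:quad}, both $a^2$ and $d\eta^2$ are uniformly integrable. Hence
\[
d\,\mP(\eta<-1/2)\le4\,\mE\,d\eta^2\ind(d\eta^2>d/4)\longrightarrow0,
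\]
which is (i). With $\tau=\min(|\eta|,1)$, we also have $\mE a^2\tau^2\le\mE a^2\ind(a>L)+CL^2/d$ for every $L$, so $\|a\tau\|_{L_2}\to0$.

Let $\phi=1/\max(1+\eta,1/2)$. Checking the cases $\eta\ge-1/2$ and $-1\le\eta<-1/2$ shows that
\[
|\phi-1|\le2\tau,\qquad |\phi-1+\eta|\le2|\eta|\tau .
\]
Since $u^T\Xi u-q(Puu^TP)=a(\phi-1)$, the first bound proves (ii). The second gives
\[
|u^T(\mE\Xi)u|=|\mE\,a(\phi-1)|\le|\mE\,a\eta|+2\|\eta\|_{L_2}\|a\tau\|_{L_2}=|\mE\,a\eta|+o(d^{-1/2}).
\]
By \eqref{eq:cov}, $d\,|\mE\,a\eta|=\big|2\|Pu\|_2^2+\kappa\sum_j(Pu)_j^2P_{jj}\big|\le2+|\kappa|$. As $\mE\Xi$ is symmetric, (iii) follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We start with some elementary facts about the design, versions of which are also used by \citet{li2026}. Condition~\ref{C3} implies that $\bX$ has rank $M$. Since $\bX\bX_J^T=\bX_J\bX_J^T$, equation \eqref{eq:h} gives $\bX\bh_t=\theta-\theta=0$, and so $P_0u_t=u_t$. It also gives $\|\bh_t\|_2^2=n^{-1}\tilde\theta^T\Gamma_t^{-1}\tilde\theta$, whence
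\begin{equation}\label{eq:u}
u_t=n^{-1/2}\sum_{r=1}^2\bX_{J_r(t)}^Tb_r(t),\qquad
b(t)=\begin{pmatrix}b_1(t)\\ b_2(t)\end{pmatrix}=\frac{\Gamma_t^{-1}\tilde\theta}{(\tilde\theta^T\Gamma_t^{-1}\tilde\theta)^{1/2}} .
\end{equation}
For $t,t'\in\calT$, set $\rho=\rho(t,t')=\|t-t'\|_2+n^{-1}\le3$. Passing from $t$ to $t'$ moves each segment endpoint by at most $n\rho$ places, so $\|\Gamma_t-\Gamma_{t'}\|_2\le C\rho$. Condition~\ref{C3} and the identity $\Gamma_t^{-1}-\Gamma_{t'}^{-1}=\Gamma_t^{-1}(\Gamma_{t'}-\Gamma_t)\Gamma_{t'}^{-1}$ now yield
\begin{equation}\label{eq:design}
\|b(t)\|_2\le C,\qquad\|b(t)-b(t')\|_2\le C\rho,\qquad\|u_t\|_\infty\le Cn^{-1/2}.
\end{equation}

\subsection{Construction of the Martingale Decomposition}

Let $\zeta_1,\ldots,\zeta_p\in\mR^n$ be the rows of $\bZ$, and let $\mE_i$ denote expectation given $\zeta_1,\ldots,\zeta_i$. Let $P_i$ be the projection onto the orthogonal complement of the span of $\zeta_1,\ldots,\zeta_i$ and the rows of $\bX$. Put
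\[
d_i=n-M-i,\qquad c_i=\frac{d_0^2}{d_{i-1}d_i}.
\]
By Condition~\ref{C2}, $\operatorname{rank}P_i\ge d_i\ge n/C$ and $c_i\le C$ for $i\le p$.

Define $y_i,\eta_i,\Xi_i$ as in Lemma~\ref{lem:step}, with $P=P_{i-1}$, $d=\operatorname{rank}P_{i-1}$, and $\zeta=\zeta_i$. The lemma applies conditionally, because $\zeta_i$ is independent of the earlier rows. For $0\le m\le p$, set
\[
W_m=p^{-1/2}\sum_{i=1}^mc_i\Xi_i,\qquad \widetilde W_m=p^{-1/2}\sum_{i=1}^mc_i(\Xi_i-\mE_{i-1}\Xi_i),
\]
and let $\calE=\{\eta_i\ge-1/2\text{ for all }i\le p\}$. Then $\widetilde W_m$ is a martingale. Summing parts (i) and (iii) of Lemma~\ref{lem:step} over $i$ gives
\begin{equation}\label{eq:drift}
\mP(\calE)\to1,\qquad \max_{m\le p}\|W_m-\widetilde W_m\|_2=o(1),
\end{equation}
where the second bound is deterministic.

On $\calE$, every $y_i$ is nonzero. Hence $\operatorname{rank}P_i=d_i$ for all $i$, and
\[
P_i=P_{i-1}-\frac{y_iy_i^T}{\|y_i\|_2^2}=P_{i-1}-\frac{P_{i-1}+\Xi_i}{d_{i-1}},
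\qquad\text{that is,}\qquad
\frac{P_i}{d_i}=\frac{P_{i-1}}{d_{i-1}}-\frac{\Xi_i}{d_{i-1}d_i}.
\]
Summing over $i\le m$, we obtain
\begin{equation}\label{eq:key}
P_m=\frac{d_m}{d_0}\Big(P_0-\frac{\sqrt p}{d_0}W_m\Big)\qquad\text{on }\calE .
\end{equation}

Under $H_0$, we have $\bY P_0=\Sigma_p^{1/2}\bZ P_0$. The row space of this matrix is spanned by $P_0\zeta_1,\ldots,P_0\zeta_p$, so the projection onto it is $P_0-P_p$. On $\calE$ this projection has rank $p$. Thus $\bS$ is invertible and $P_0\bY^T(n\bS)^{-1}\bY P_0=P_0-P_p$. It follows that $V(t)=n(1-u_t^TP_pu_t)$, and \eqref{eq:key} gives, on $\calE$,
\begin{equation}\label{eq:V}
\frac{V(t)-p}{\sqrt p}=\frac{nd_p}{d_0^2}H(t)+\frac{M\sqrt p}{d_0},\qquad\text{where } H(t)=u_t^TW_pu_t .
\end{equation}
It remains to find the weak limit of $H$, which is defined on the whole probability space.

\subsection{A Moment Bound}

\begin{lemma}\label{lem:moment}
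For all $m\le p$ and all deterministic matrices $A$ and $B$ with $n$ rows and any numbers of columns,
\[
\mE\|A^TW_mB\|_4^2\le C[A]^2[B]^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:entrywise} and \eqref{eq:drift}, it suffices to treat $\widetilde W_m$. The entrywise norm of a rank-one matrix factorizes, and $\|P_{i-1}+\mE_{i-1}\Xi_i\|_2\le C$. Therefore
\[
\|A^T(\Xi_i-\mE_{i-1}\Xi_i)B\|_4\le2\|A^Ty_i\|_4\|B^Ty_i\|_4+C[A][B].
\]
Lemma~\ref{lem:smooth}(i) gives $\mE_{i-1}\|A^Ty_i\|_4^4=\sum_\alpha\mE_{i-1}(a_\alpha^TP_{i-1}\zeta_i)^4\le C[A]^4$, and likewise for $B$. By Cauchy--Schwarz, the left side of the display has second moment at most $C[A]^2[B]^2$. Now apply Lemma~\ref{lem:smooth}(ii) and use $p^{-1}\sum_ic_i^2\le C$.
\end{proof}

\subsection{Conditional Variance and Asymptotic Normality}\label{subsec:fidi}

Define the martingale differences $q_i(t)=(u_t^Ty_i)^2-u_t^TP_{i-1}u_t$, and put $e_i=u_t^T\Xi_iu_t-q_i(t)$. Then
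\[
u_t^T\widetilde W_pu_t-p^{-1/2}\sum_{i=1}^pc_iq_i(t)=p^{-1/2}\sum_{i=1}^pc_i(e_i-\mE_{i-1}e_i).
\]
By orthogonality, the right side has second moment at most $C\max_i\mE e_i^2$, which tends to zero by Lemma~\ref{lem:step}(ii). Together with \eqref{eq:drift}, this shows that for each fixed $t$,
\begin{equation}\label{eq:linear}
H(t)=p^{-1/2}\sum_{i=1}^pc_iq_i(t)+o_p(1).
\end{equation}

Fix $t,t'\in\calT$, and write $u=u_t$, $v=u_{t'}$, and $m=i-1$. By \eqref{eq:cov},
\begin{equation}\label{eq:condcov}
\mE_{i-1}q_i(t)q_i(t')=2(v^TP_mu)^2+\kappa\sum_j(P_mu)_j^2(P_mv)_j^2 .
\end{equation}
The last sum is at most $\|P_mu\|_4^2\|P_mv\|_4^2\le\|P_mu\|_4^2$. We insert \eqref{eq:key} and apply Lemma~\ref{lem:moment}, first with $(A,B)=(v,u)$ and then with $(A,B)=(I_n,u)$. Since $[u]=[v]=1$, $[I_n]^2=n^{1/2}$, and $\|u\|_4^2\le Cn^{-1/2}$ by \eqref{eq:design}, this gives
\[
\mE\,\ind_\calE\Big|v^TP_mu-\frac{d_m}{d_0}v^Tu\Big|\le\frac C{\sqrt n},\qquad
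\mE\,\ind_\calE\|P_mu\|_4^2\le2\|u\|_4^2+\frac Cn\mE\|W_mu\|_4^2\le\frac C{\sqrt n},
\]
uniformly in $m$. As $|v^TP_mu|\le1$ and $\mP(\calE)\to1$, equation \eqref{eq:condcov} yields
\begin{equation}\label{eq:variance}
\frac1p\sum_{i=1}^pc_i^2\,\mE_{i-1}q_i(t)q_i(t')=2(v^Tu)^2\,\frac1p\sum_{i=1}^p\frac{d_0^2}{d_i^2}+o_p(1)
\stackrel{P}{\longrightarrow}\frac{2\calK(t,t')}{1-\gamma}.
\end{equation}
The last step uses Condition~\ref{C4} and the convergence of the Riemann sum to $\gamma^{-1}\int_0^\gamma(1-s)^{-2}ds=(1-\gamma)^{-1}$.

Now fix finitely many points $t^{(l)}\in\calT$ and real numbers $w_l$, and let $\xi_{ni}=p^{-1/2}c_i\sum_lw_lq_i(t^{(l)})$. Lemma~\ref{lem:quad}, applied conditionally, shows that the variables $p\,\xi_{ni}^2$ are uniformly integrable over $i$ and $n$. This implies the Lindeberg condition. By \eqref{eq:variance}, the sum of the conditional variances converges in probability to a constant $\sigma^2$. If $\sigma^2>0$, we apply \ref{F1}. If $\sigma^2=0$, then $\sum_i\xi_{ni}\to0$ in $L_2$, because that sum of conditional variances is bounded by a constant in view of \eqref{eq:condcov}. By \eqref{eq:linear} and the Cram\'er--Wold device, the finite-dimensional distributions of $H$ converge to centered Gaussian laws with covariance $2\calK/(1-\gamma)$.

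\subsection{A Bound for Increments}\label{subsec:increments}

We apply Lemma~\ref{lem:moment} once more, to a matrix built from dyadic pieces of the design. The weighted $\ell^4$ norm that results is a discrete Besov norm, a familiar tool for tightness; see, for example, \citet{giraudo2017}.

Call $J\subset\{1,\ldots,n\}$ dyadic if $J=\{k2^\ell+1,\ldots,(k+1)2^\ell\}$ for some integers $k,\ell\ge0$. Let $F$ be the matrix formed by placing side by side the $n\times M$ blocks
\[
F_J=(|J|/n)^{-1/8}\,n^{-1/2}\bX_J^T,\qquad J\text{ dyadic}.
\]
Each column of $F_J$ has Euclidean norm at most $C(|J|/n)^{3/8}$, and there are at most $n/2^\ell$ dyadic intervals of length $2^\ell$. Hence $[F]^4\le C\sum_{2^\ell\le n}(2^\ell/n)^{1/2}\le C$, and Lemma~\ref{lem:moment} shows that
\begin{equation}\label{eq:Lambda}
\Lambda_n=\|F^TW_pF\|_4\qquad\text{satisfies}\qquad\mE\Lambda_n^2\le C .
\end{equation}
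On the column space of $F$, define the norm $\|v\|_*=\min\{\|\lambda\|_1:F\lambda=v\}$. Every entry of $F^TW_pF$ is at most $\Lambda_n$ in absolute value, so
\begin{equation}\label{eq:dual}
|v^TW_pv'|\le\Lambda_n\|v\|_*\|v'\|_* .
\end{equation}

Any interval $J\subset\{1,\ldots,n\}$ is the disjoint union of its maximal dyadic subintervals, and at most two of these have any given length. Thus, for $b\in\mR^M$,
\begin{equation}\label{eq:interval}
\|n^{-1/2}\bX_J^Tb\|_*\le2\|b\|_1\sum_{2^\ell\le|J|}(2^\ell/n)^{1/8}\le C(|J|/n)^{1/8}\|b\|_2 .
\end{equation}
By \eqref{eq:u},
\[
u_t-u_{t'}=n^{-1/2}\sum_{r=1}^2\Big[\bX_{J_r(t)}^T\{b_r(t)-b_r(t')\}+(\bX_{J_r(t)}-\bX_{J_r(t')})^Tb_r(t')\Big].
\]
Here $\bX_{J_r(t)}-\bX_{J_r(t')}$ is a signed sum of two matrices $\bX_J$, one for each endpoint, where $J$ is an interval of length at most $n\rho$. Equations \eqref{eq:u}, \eqref{eq:design}, and \eqref{eq:interval} therefore give $\|u_t\|_*\le C$ and $\|u_t-u_{t'}\|_*\le C\rho^{1/8}$. Since $W_p$ is symmetric, \eqref{eq:dual} implies that, simultaneously for all $t,t'\in\calT$,
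\begin{equation}\label{eq:holder}
|H(t)-H(t')|=|(u_t-u_{t'})^TW_p(u_t+u_{t'})|\le C\Lambda_n\big(\|t-t'\|_2+n^{-1}\big)^{1/8}.
\end{equation}

\subsection{Weak Convergence of the Process}

For each $n$ there are only finitely many distinct vectors $u_t$, so $H$ has bounded paths and all suprema are measurable. By \eqref{eq:Lambda}, \eqref{eq:holder}, and Markov's inequality, $H$ satisfies the equicontinuity condition in \ref{F2}. Combining this with Subsection~\ref{subsec:fidi}, we obtain
\[
\sqrt{(1-\gamma)/2}\;H\rightsquigarrow G\qquad\text{in }\ell^\infty(\calT),
\]
where $G$ is a centered Gaussian process with continuous paths and covariance $\calK$. In particular, $\sup_t|H(t)|=O_p(1)$.

Since $\mP(\calE)\to1$, $nd_p/d_0^2\to1-\gamma$, and $M\sqrt p/d_0\to0$, equation \eqref{eq:V} shows that
\[
\frac{V(t)-p}{\sqrt p}=(1-\gamma)H(t)+o_p(1),\qquad \frac{V(t)}p=1+o_p(1),
\]
uniformly on $\calT$. Consequently, again uniformly on $\calT$,
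\[
D(t)=\sqrt{\frac{2}{1-p/n}}\;\frac{\{V(t)-p\}/\sqrt p}{1+\sqrt{V(t)/p}}=\sqrt{\frac{1-\gamma}{2}}\,H(t)+o_p(1).
\]
Hence $D\rightsquigarrow G$. The supremum over a fixed nonempty subset of $\calT$ is a Lipschitz functional on $\ell^\infty(\calT)$, so the limits of the three scan statistics follow. \qed

\end{document}
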